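\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thin}{\operatorname{thin}}

\title{Low-Dimensional Discrepancy and Efficient Estimation\\ of Bounded Read-$k$ Tree Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A binary partition of the $d$-dimensional cube is \emph{read-$k$} if no coordinate is cut more than $k$ times. We show that piecewise constant densities on read-$k$ partitions are distinguished from one another by their marginals of dimension $O(\log 2k)$, whatever the depth of the partitions and the positions of the cuts. For densities bounded by $M$ this is stable: their $L^1$ distance is at most $\varepsilon$ plus $(kdM/\varepsilon)^{O(\log 2k)}$ times the largest star discrepancy between such marginals. We use this inequality to estimate any such density to error $\varepsilon$ with $(kdM/\varepsilon)^{O(\log 2k)}$ samples and operations. The estimate is a low-rank tensor rather than a tree. The results extend to sums of bounded trees with at most $k$ cuts per coordinate in total, and to regression under a known product design. The order $\log k$ is optimal for the dimension of the marginals and, among statistical query algorithms with $k\le d$, for the exponent of $d$.
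\end{abstract}

\section{Introduction}

A partition based density estimator has to decide whether its current fit agrees with the data. Li, Yang and Wong \cite{LYW} proposed to make this decision with the star discrepancy. Their algorithm, DSP, owes much of its speed to looking at one coordinate at a time. It chooses cuts from one-dimensional gaps, and it checks one-dimensional discrepancies before attempting the full star discrepancy, which is NP-hard to compute \cite{GSW}. They also remark that agreement on rectangles is weaker than agreement in total variation.

These features suggest a question. \emph{How many coordinates must be examined together before a small discrepancy implies a small total variation distance?} One coordinate is too few, since a checkerboard has uniform marginals. For mixtures of $L$ Boolean subcubes, about $2\log L$ coordinates suffice for identification \cite{CM}. Likewise, the classical algorithm for a decision tree with $L$ leaves takes time $d^{O(\log L)}$ \cite{EH}. This is superpolynomial as soon as the tree uses all $d$ coordinates.

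We show that the number of cells can be replaced by the number of times a single coordinate is cut. A read-$k$ partition may have $kd+1$ cells and depth $kd$. Nevertheless, marginals of dimension $O(\log 2k)$ suffice. Our contributions are as follows.

\begin{itemize}
\item Marginals of dimension about $\log_{3/2}k$ distinguish any two read-$k$ histograms (Theorem~\ref{ident}). For this exact statement it is enough that no \emph{hyperplane} is used more than $k$ times.
\item For read-$k$ histograms bounded by $M$, the star discrepancies of these marginals control total variation, up to an additive $\varepsilon$ and a factor $(kdM/\varepsilon)^{O(\log 2k)}$ (Theorem~\ref{main}). No condition is placed on depth, balance, cell volume or separation of the cuts. Within this class, a projected discrepancy is therefore a valid stopping criterion (Corollary~\ref{cert}).
\item Every such histogram can be estimated to error $\varepsilon$ with $(kdM/\varepsilon)^{O(\log 2k)}$ samples and operations (Theorem~\ref{learn}). The same algorithm learns bounded read-$k$ regression forests and decision trees under a known product distribution.
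\item Marginals of dimension $\lfloor\log_2k\rfloor$ do not suffice. For $k\le d$, statistical query algorithms have complexity $d^{\Omega(\log 2k)}$ (Proposition~\ref{lower}).
\end{itemize}

\section{Related work}

The first relevant line of work concerns partition based density estimation. Optional P\'olya trees \cite{WM} and Bayesian sequential partitioning \cite{LJW} search over midpoint partitions. DSP \cite{LYW} replaces the search by greedy off-center cuts. Lei et al.\ \cite{Lei} replace the star discrepancy in DSP by cheaper statistics. Diakonikolas, Li and Schmidt \cite{DLS} treat general histograms and misspecified densities, at a cost exponential in $d$. They leave polynomial dependence on $d$ open, and note that it would give a polynomial algorithm for general decision trees. We obtain polynomial dependence for bounded read-$k$ histograms with $k$ fixed.

The second line is in learning theory, and contains the two results closest to ours. Hancock \cite{Han} learns Boolean read-$k$ decision trees under the uniform distribution in polynomial time for each fixed $k$. Chen and Moitra \cite{CM} identify a mixture of $L$ subcubes from moments of order $2\log L$. They learn it in time $O_L(d^{O(\log L)}\varepsilon^{-O(1)})$, without any bound on the density. We know of no earlier running time whose exponent is logarithmic in the read parameter, even for Boolean trees under the uniform distribution. Kalai and Teng \cite{KT} reach polynomial time by randomly perturbing the design, whereas our results are worst case.

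Several tools come from elsewhere. The constant $3/2$ in Lemma~\ref{local} is the one in the lower bound for representing parity by conjunctions \cite{BBGL}, and the lemma can be read as a stable, continuous counterpart of that bound. Detecting a nonzero function through terms with few variables is a theme of polynomial identity testing \cite{SV}. Truncated inclusion--exclusion was applied to rectangles in \cite{EGLNV}. Our algorithm is a sketched tensor train decomposition in the style of \cite{Ose,Hur}. What is new there is the proof that a small, explicit sketch works for every bounded read-$k$ forest, with no assumption on singular values.

\section{Main algorithm}

\subsection{Notations and definitions}

Let $\Omega=[0,1)^d$. A box is a nonempty product $B=\prod_jB_j$ of half-open intervals $[a_j,b_j)$. Its volume is $|B|$, and $B_S=\prod_{j\in S}B_j$. The letter $C$ denotes an absolute constant that may change from line to line.

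To treat trees, sums of trees and their marginals together, we allow a box to be split more than once.

\begin{definition}
A \emph{split system} is a family of boxes obtained from $\{\Omega\}$ by finitely many splits. A split selects a box $B$ of the family, a coordinate $j$ and an interior point $t$ of $B_j$. It adds $B\cap\{x_j<t\}$ and $B\cap\{x_j\ge t\}$ to the family, and $B$ remains available. The system is \emph{read-$k$} if each coordinate is used by at most $k$ splits.

We write $\F_k$ for the set of functions $g=\sum_Bc_B\one_B$, where $B$ ranges over some read-$k$ system. We write $\F_k(M)$ for those having such a representation with $\sum_B|c_B|\le M$.
\end{definition}

A read-$k$ system has at most $2kd+1$ boxes. A \emph{read-$k$ histogram} is a density that is constant on the cells of a read-$k$ binary partition. If it is bounded by $M$, it belongs to $\F_k((kd+1)M)$. A sum of trees belongs to $\F_k$ if the trees together cut each coordinate at most $k$ times. The difference of two members of $\F_k$ belongs to $\F_{2k}$.

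Projecting a split system onto a set $S$ of coordinates gives a split system in which the splits outside $S$ have disappeared. Hence
\begin{equation}\label{closure}
g\in\F_k(M),\quad \|\phi\|_2\le1\quad\Longrightarrow\quad \int g(x)\phi(x_{S^c})\,dx_{S^c}\in\F_k(M).
\end{equation}
The choice $\phi=1$ gives the marginal of $g$ on $S$, which we denote by $g^S$.

\begin{definition}
The \emph{projected star discrepancy} of $g$ and its $L^1$ counterpart are
\[
D^*_w(g)=\max_{|T|<w}\ \sup_{a\in[0,1]^T}\Big|\int_{[0,a)}g^T\Big|,\qquad \Delta_w(g)=\max_{|T|<w}\|g^T\|_1 .
\]
\end{definition}

If $g\in\F_k$, then $g^T$ is constant on the cells of a grid with at most $(k+1)^{|T|}$ cells. The integral over one cell is a signed sum of $2^{|T|}$ integrals over boxes $[0,a)$. Therefore
\begin{equation}\label{compare}
D^*_w(g)\le\Delta_w(g)\le(2k+2)^wD^*_w(g).
\end{equation}

Unless stated otherwise, $w=w(k)$ is the least positive integer with
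\begin{equation}\label{defw}
(3/2)^{w-1}>kw+1 .
\end{equation}
Since $w\ge2$, the inequality also holds for all larger integers. We have $w\asymp\log 2k$, and $w=(1+o(1))\log_{3/2}k$ as $k\to\infty$.

\subsection{Sequential estimation with low-dimensional tests}

The target is a function $f\in\F_k(M)$ with $M\ge1$. We observe independent copies of a pair $(X,Y)$ such that, for every bounded $\phi$,
\begin{equation}\label{model}
\E[Y\phi(X)]=\int f\phi,\qquad \E[Y^2\phi(X)^2]\le M^2\int\phi^2 .
\end{equation}
In density estimation, $X$ has density $f$ and $Y=1$. In regression, $X$ is uniform, $\E[Y\mid X]=f(X)$ and $\E[Y^2\mid X]\le M^2$.

The algorithm visits the coordinates in order. After step $j$ it holds a small space $V_j$ of functions of $x_1,\dots,x_j$. A function $\phi$ of these coordinates may be discarded if
\[
f_\phi(x_{j+1},\dots,x_d)=\int f\phi\,dx_1\cdots dx_j
\]
is small. By \eqref{closure}, $f_\phi$ is again read-$k$. Our main theorem will allow us to check that it is small by using only its low-dimensional marginals.

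We test these marginals with normalized Haar functions. The constant function has level $0$, and a Haar function supported on an interval of length $2^{1-i}$ has level $i$. Let $\Psi_j$ consist of the products of such functions in $x_{j+1},\dots,x_d$ that have fewer than $w$ nonconstant factors and total level at most $J$. In particular $\Psi_d=\{1\}$. Counting the coordinates, the levels and the supports gives
\begin{equation}\label{count}
|\Psi_j|\le(d+1)^w\binom{J+w}{w}2^J\le(2d+2)^w4^J .
\end{equation}

\begin{algorithm}
\caption{Sequential estimation with low-dimensional tests}\label{algo}
\textbf{Input}: integers $w$, $L=2kd+1$, $m$, $J$, $n$, and $dn$ observations\\
\textbf{Output}: a function $\hat f$ on $\Omega$
\begin{algorithmic}[1]
\State Let $V_0$ be the constants.
\State Let $\mathcal S_m$ be the step functions on $m$ equal bins of $[0,1)$.
\For{$j=1,\dots,d$}
\State Form the product orthonormal basis of $\widetilde V_j=V_{j-1}\otimes\mathcal S_m$.
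\State For $\psi\in\Psi_j$ and $\phi$ in this basis, use $n$ fresh observations to compute
\[
\hat H_j(\psi,\phi)=\frac1n\sum_{i=1}^nY_i\,\phi(X_{i,\le j})\,\psi(X_{i,>j}).
\]
\State Let $V_j$ be spanned by the $\min(L,\dim\widetilde V_j)$ leading right singular vectors of $\hat H_j$.
\EndFor
\State \Return the orthogonal projection of $\sum_\phi\hat H_d(1,\phi)\phi$ onto $V_d$.
\end{algorithmic}
\end{algorithm}

Each basis function of $V_j$ is stored through its coefficients in $V_{j-1}\otimes\mathcal S_m$. Thus $\hat f$ is a tensor train of rank at most $L$, and it can be evaluated at a point in $O(dL^2)$ operations. We count real arithmetic operations and charge polynomial time for a singular value decomposition.

\section{Theoretical results}

The quantitative results rest on the following lemma.\footnote{All results of this section are proved in the supplementary material at the end of the paper.} It says that a combination of few boxes cannot nearly cancel along every coordinate. Let $I_j$ denote integration over $x_j$.

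\begin{lemma}\label{local}
Let $F(x,z)=\sum_{i=1}^s\one_{A_i}(x)c_i(z)$, where the $A_i$ are boxes in $[0,1)^n$ and the $c_i$ are integrable functions of further variables $z$. If $s<(3/2)^n$, then
\[
\|F\|_1\le4^n\sum_{j=1}^n\|I_jF\|_1 .
\]
\end{lemma}

The constant does not depend on the side lengths of the boxes. Viewed as a function of any $n$ coordinates, a member of $\F_k$ needs only $kn+1$ boxes. This is the origin of the threshold \eqref{defw}. For exact identification, a weaker hypothesis suffices.

\begin{theorem}\label{ident}
Let $g$ be a linear combination of indicators of boxes from a split system in which each hyperplane $\{x_j=t\}$ is used by at most $k$ splits. If $D^*_{w(k)}(g)=0$, then $g=0$.
\end{theorem}

Our main theorem makes identification stable for read-$k$ systems.

\begin{theorem}\label{main}
Let $g\in\F_k$ and $w=w(k)$.
\begin{enumerate}
\item[(a)] If every box of the system has at most $\ell$ sides different from $[0,1)$, then
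\[
\|g\|_1\le d\,(2k)^{C(\ell+w)}D^*_w(g).
\]
\item[(b)] If $g\in\F_k(M)$ with $M\ge1$, then for every $0<\varepsilon\le1/2$,
\[
\|g\|_1\le\|g\|_2\le\varepsilon+(kdM/\varepsilon)^{Cw}D^*_w(g).
\]
\end{enumerate}
\end{theorem}

Part (a) needs no bound on the heights, and part (b) needs no bound on the depth. The difficulty in (b) comes from off-center cuts. A cell of large volume may be trimmed slightly in all $d$ coordinates, and applying Lemma~\ref{local} once for each coordinate would lose a factor exponential in $d$.

The theorem gives a stopping criterion. For a density $\hat p$ and a sample $X_1,\dots,X_N$, let
\[
\hat D_w=\sup_A\Big|\int_A\hat p-\frac1N\sum_{i=1}^N\one_A(X_i)\Big|,
\]
where $A$ ranges over the boxes $[0,a)$ with fewer than $w$ entries $a_j\ne1$. For a read-$k$ histogram $\hat p$, this can be computed in $(2kdN)^{O(w)}$ operations by enumerating corners of the sample grid.

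\begin{corollary}\label{cert}
Let the sample be iid from a read-$k$ histogram $p$. Let $\hat p$ be a read-$k$ histogram that may depend on the sample. Put $w=w(2k)$ and
\[
\gamma=\hat D_w+C\sqrt{\frac{w\log(2dN)+\log(1/\delta)}{N}} .
\]
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] If both partitions have depth at most $\ell$, then $\|\hat p-p\|_1\le d(2k)^{C(\ell+w)}\gamma$.
\item[(b)] If $p,\hat p\le M$, then $\|\hat p-p\|_1\le\varepsilon+(kdM/\varepsilon)^{Cw}\gamma$ for all $0<\varepsilon\le1/2$.
\end{enumerate}
\end{corollary}

The corollary certifies a given fit. The next theorem shows that an accurate estimate can also be found efficiently.

\begin{theorem}\label{learn}
Let $f\in\F_k(M)$ with $M\ge1$ be observed as in \eqref{model}, and let $0<\varepsilon\le1/2$. There are parameters $m,J,n$, depending only on $k,d,M,\varepsilon$, for which Algorithm~\ref{algo} uses
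\[
(kdM/\varepsilon)^{O(\log 2k)}
\]
observations and operations and satisfies $\|\hat f-f\|_2\le\varepsilon$ with probability at least $0.9$.
\end{theorem}

\begin{remark}
If $f$ is a density, truncate $\hat f$ to $[0,M]$ and normalize it. When the algorithm succeeds, the resulting density is within $2\varepsilon$ of $f$ in $L^1$. Rejection sampling draws from it in at most $2M$ trials on average.
\end{remark}

\section{Sharpness and applications}

\subsection{The order $\log k$ is necessary}

A statistical query algorithm submits functions $\phi:\Omega\to[-1,1]$ and receives their expectations up to an error $\tau$. The following is the standard parity argument \cite{BFJKMR}, expressed in terms of $k$.

\begin{proposition}\label{lower}
Let $r=\lfloor\log_2k\rfloor+1\le d$. There are read-$k$ histograms bounded by $3/2$, at $L^1$ distance $1/2$ from the uniform density, whose marginals of dimension less than $r$ are all uniform. A statistical query algorithm that estimates each of them to $L^1$ error less than $1/4$, with probability at least $2/3$, needs at least $4\tau^2\big(\frac23\binom dr-1\big)$ queries.
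\end{proposition}

\begin{proof}
For $|S|=r$, let $\chi_S(x)=\prod_{j\in S}(2\cdot\one\{x_j\ge1/2\}-1)$ and $p_S=1+\chi_S/2$. The complete tree for $p_S$ cuts each coordinate at most $2^{r-1}\le k$ times. The claims about the marginals and the distance to the uniform density are immediate. Also $\|p_S-p_{S'}\|_1=1/2$ for $S\neq S'$.

Fix the random seed of an algorithm making at most $Q$ queries, and answer with expectations under the uniform density. By Bessel's inequality, each answer is invalid for at most $1/(4\tau^2)$ sets $S$. The resulting output is accurate for at most one $S$. Averaging over the seed gives $\frac23\binom dr\le Q/(4\tau^2)+1$.
\end{proof}

Thus, for $k\le d$ and large $d$, either $Q$ or $1/\tau$ is $d^{\Omega(\log 2k)}$. On the same instances, Theorem~\ref{learn} gives $d^{O(\log 2k)}$.

\subsection{Regression forests and decision trees}

Suppose that the features are independent and have known laws, which may be continuous or discrete. The probability integral transform, randomized at atoms, makes them uniform. It turns each threshold test into a threshold test on the same coordinate. Theorem~\ref{learn} therefore applies to bounded read-$k$ regression forests under any known product design, provided $\E[Y^2\mid X]$ is bounded as in \eqref{model}.

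For a decision tree with labels $\pm1$ we may take $M=kd+1$. The sign of $\hat f$ then errs with probability at most $\|\hat f-f\|_2^2$. Hence read-$k$ decision trees of any depth are learnable from random examples, under any known product distribution, in time $(kd/\varepsilon)^{O(\log 2k)}$.

\subsection{A few heavily used coordinates}

A partition may cut a few important coordinates many times. These can be exempted from the count, and the algorithm need not know which they are.

\begin{corollary}\label{exempt}
Let $f=\sum_Bc_B\one_B$, with $\sum_B|c_B|\le M$ and $M\ge1$, be observed as in \eqref{model}. Suppose that its split system has at most $L$ boxes and uses all but $h$ coordinates at most $k$ times. Given these parameters, the accuracy of Theorem~\ref{learn} can be attained with $(2d)^{O(h)}(LkdM/\varepsilon)^{O(\log 2k)}$ observations and operations.
\end{corollary}

The proof is in Section~\ref{sec:learn}.

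\section{Conclusion}

For bounded read-$k$ histograms, discrepancies in $\Theta(\log 2k)$ dimensions are necessary and sufficient to control total variation. The same order gives the exponent of an estimation algorithm, and this exponent is optimal among statistical query algorithms when $k\le d$.

Several questions remain. Our algorithm assumes that the target lies in the model, its cost depends on the bound $M$, and it does not return a tree. We also have no polynomial stability bound under the weaker hypothesis of Theorem~\ref{ident}. Such a bound would have to depend on the separation between parallel cuts.

\appendix
\section*{Supplementary material}

\section{Proof of Lemma~\ref{local}}

We use induction on $n$. All norms are $L^1$ norms. If $n=0$, then $s=0$ and $F=0$.

Let $n\ge1$, put $\kappa=4^{n-1}$, and assume that $\|F\|=1$. Let $F_y$ be the section of $F$ at $x_1=y$, and put
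\[
a(y)=\|F_y\|,\qquad b(y)=\sum_{j=2}^n\|I_jF_y\| .
\]
Fix $y,y'$ and consider the three functions $F_y$, $F_{y'}$ and $F_y-F_{y'}$. Each term of $F$ disappears from at least one of them, because the first side of its box either misses $y$, misses $y'$, or contains both. One of the three functions therefore has at most $2s/3<(3/2)^{n-1}$ terms. By induction, at least one of the following holds:
\begin{equation}\label{three}
a(y)\le\kappa b(y),\qquad a(y')\le\kappa b(y'),\qquad \|F_y-F_{y'}\|\le\kappa\big(b(y)+b(y')\big).
\end{equation}

Where $a(y)>0$, define $v(y)=F_y/a(y)$ and $\rho(y)=b(y)/a(y)$. We claim that
\begin{equation}\label{angle}
\|v(y)-v(y')\|\le2\kappa\big(\rho(y)+\rho(y')\big).
\end{equation}
In the first two cases of \eqref{three}, the right side is at least $2$, so the claim holds. In the third case, suppose that $a(y)\ge a(y')$. Then
\[
\|v(y)-v(y')\|\le\frac{\|F_y-F_{y'}\|+a(y)-a(y')}{a(y)}\le\frac{2\|F_y-F_{y'}\|}{a(y)},
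\]
which is the Massera--Sch\"affer inequality. Together with \eqref{three}, it gives \eqref{angle}.

Now draw $y$ and $y'$ independently with density $a$. We have $\E v(y')=I_1F$ and $\E\rho(y)\le\sum_{j\ge2}\|I_jF\|$. Jensen's inequality and \eqref{angle} give
\[
1-\|I_1F\|\le\E\|v(y)-\E v(y')\|\le\E\|v(y)-v(y')\|\le4\kappa\sum_{j=2}^n\|I_jF\| .
\]
This completes the induction. \qed

\section{Proof of Theorem~\ref{ident}}

Suppose that $g\ne0$, and choose a minimal set $S$ with $F=g^S\ne0$. By assumption, $r=|S|\ge w$. By minimality, $I_jF=0$ for all $j\in S$.

Extend $F$ by zero to $\mathbb R^r$. Expanding each box into orthants gives a finite sum
\[
F(x)=\sum_a\mu(a)\one\{x\ge a\}.
\]
The support $P$ of $\mu$ is nonempty and consists of corners of boxes of the projected split system. Let $n_j$ be the number of distinct $j$th coordinates in $P$, and let $n=\max_jn_j$.

Consider an axis-parallel line in direction $j$. The values of $\mu$ on this line are the jumps of a step function of $x_j$, obtained from $F$ by taking small backward differences in all the other coordinates. This step function has compact support and integral zero. If it is nonzero, it has at least three jumps. Thus every axis-parallel line that meets $P$ contains at least three points of $P$. By induction on the dimension, every coordinate hyperplane that meets $P$ contains at least $3^{r-1}$ points of $P$. Hence
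\[
|P|\ge n3^{r-1},\qquad n\ge3 .
\]

On the other hand, a split creates at most $2^{r-1}$ new corners, and they all lie on its hyperplane. At most $rn$ coordinate hyperplanes meet $P$, and each is used by at most $k$ splits. Including the corners of the cube, we obtain
\[
|P|\le2^r+rnk\,2^{r-1}.
\]
The two bounds give $(3/2)^{r-1}\le kr+1$. This contradicts $r\ge w$. \qed

\section{Proof of Theorem~\ref{main} and Corollary~\ref{cert}}

\subsection{Marginals and partitions of bounded depth}

Given a read-$k$ system, let $\A_j$ be the list of the lower halves $B\cap\{x_j<t\}$ created by its splits in coordinate $j$. For a set $W$ of coordinates, put
\[
\A_W=\{\Omega\}\cup\bigcup_{j\in W}\A_j,\qquad\text{so that}\qquad|\A_W|\le k|W|+1 .
\]

For every box $B$ of the system, $\one_{B_W}$ is a linear combination of the functions $\one_{A_W}$ with $A\in\A_W$. This follows by induction over the splits. A split outside $W$ leaves the projection unchanged. For a split in $W$, the lower half is in the list, and the upper half is the parent minus the lower half. Consequently, if $g$ is built on this system and $W\subseteq S$, then
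\begin{equation}\label{span}
g^S(x)=\sum_{A\in\A_W}\one_{A_W}(x_W)\,c_A(x_{S\setminus W})
\end{equation}
for some step functions $c_A$.

If $|S|\ge w$, choose $W\subseteq S$ with $|W|=w$. By \eqref{defw} and Lemma~\ref{local},
\[
\|g^S\|_1\le4^w\sum_{j\in W}\|g^{S\setminus\{j\}}\|_1 .
\]
Iterating gives, for every $S$,
\begin{equation}\label{iterate}
\|g^S\|_1\le K^{|S|}\Delta_w(g),\qquad K=w4^w\le(2k)^C .
\end{equation}

For part (a), use the ANOVA decomposition $g=\sum_Sg_S$, where $g_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g^T$. A box contributes to $g_S$ only if all its sides in $S$ differ from $[0,1)$. Hence at most $(2kd+1)2^\ell$ components are nonzero, and each of them has $|S|\le\ell$. Moreover
\[
\|g_S\|_1\le2^{|S|}\|g^S\|_1\le(2K)^\ell\Delta_w(g).
\]
Summing over $S$ and applying \eqref{compare} proves (a).

\subsection{Arbitrary depth}

For part (b), we first show that the low-dimensional marginals control the discrepancy over all boxes.

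\begin{proposition}\label{boxes}
Let $g\in\F_k(1)$ and $0<\tau\le1/4$. Every box $B\subseteq\Omega$ satisfies
\[
\Big|\int_Bg\Big|\le\tau+(kd/\tau)^{Cw}\Delta_w(g).
\]
\end{proposition}

\begin{proof}
Since $|g|\le1$, we may assume that $|B|>\tau$. Put
\[
O_j=[0,1)\setminus B_j,\qquad O_S=\prod_{j\in S}O_j,\qquad \alpha_j=|O_j|,\qquad\alpha_S=\prod_{j\in S}\alpha_j .
\]
Then $\Lambda=\sum_j\alpha_j\le\ln(1/|B|)\le\ln(1/\tau)$.

Let $q$ be the least positive even integer with
\begin{equation}\label{defq}
(kq+1)(3/4)^{q/2}\le1/2 .
\end{equation}
Then $q\asymp w$ and $kq2^{-q}<1$. Set
\[
r=\lceil10\ln(kd/\tau)\rceil,\qquad u=\lambda rq,
\]
where the absolute integer $\lambda\ge1$ will be chosen at the end. The constants below do not depend on $\lambda$ until it is fixed.

We will expand $\one_B$ by inclusion--exclusion up to order $r$. There can be about $d^r$ terms, so \eqref{iterate} alone is not enough. Steps 2 and 3 show that each term gains a factor $\alpha_j$ for all its coordinates outside an exceptional set, and that there are few exceptional sets.

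\medskip\noindent\emph{Step 1: removing boxes with many short sides.}
For a box $A$, let $\thin(A)=\{j:|A_j|<1/2\}$. Obtain $g_0$ from $g$ by deleting the terms with $|\thin(A)|\ge u$. Then
\begin{equation}\label{prune}
|g_0|\le1,\qquad\|g-g_0\|_1\le2^{-u}.
\end{equation}
A split never removes a coordinate from $\thin(A)$, and it adds at most one. So $g_0$ is built on the subsystem obtained by keeping only the splits of boxes with $|\thin(A)|<u$. Every box of this subsystem has $|\thin(A)|\le u$. From now on, $\A_j$ and $\A_W$ refer to this subsystem.

Call a set $W$ of coordinates \emph{good} if $|W|=q$ and $|\thin(A)\cap W|\le q/2$ for all $A\in\A_W$. Call a set \emph{rigid} if it has no good subset. Subsets of rigid sets are rigid, and so is every set of size less than $q$.

\medskip\noindent\emph{Step 2: releasing coordinates.}
Fix $S$ with $|S|\le r$ and $\alpha_S>0$, and put $F=g_0^S$. For $T\subseteq S$, let $\nu(T)$ be the average of $|F|$ over $O_T\times[0,1)^{S\setminus T}$. We claim that, if $W\subseteq T$ is good, then
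\begin{equation}\label{release}
\nu(T)\le2\sum_{\emptyset\ne R\subseteq W}\nu(T\setminus R).
\end{equation}

Fix a point $x$. Draw $\xi$ uniformly from $[0,1)^W$, and independently draw a uniformly random subset $U\subseteq W$. Let $x^R$ be $x$ with its coordinates in $R$ replaced by those of $\xi$. By \eqref{span},
\begin{multline*}
\sum_{R\subseteq U}(-1)^{|R|}F(x^R)\\
=\sum_{A\in\A_W}c_A(x_{S\setminus W})\prod_{j\in U}\big(\one_{A_j}(x_j)-\one_{A_j}(\xi_j)\big)\prod_{j\in W\setminus U}\one_{A_j}(x_j).
\end{multline*}
Consider a box $A$ and a coordinate $j\in W\setminus\thin(A)$. If $x_j\notin A_j$, the $j$th factor vanishes when $j\notin U$. If $x_j\in A_j$, it vanishes when $j\in U$ and $\xi_j\in A_j$. In either case it vanishes with probability at least $1/4$, independently over $j$.

Since $W$ is good, each $A$ has at least $q/2$ such coordinates. By \eqref{defq}, the whole sum vanishes with probability at least $1/2$. On this event,
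\[
|F(x)|\le\sum_{\emptyset\ne R\subseteq W}|F(x^R)| .
\]
Taking expectations, and then averaging $x$ over $O_T\times[0,1)^{S\setminus T}$, proves \eqref{release}.

Starting from $T=S$, apply \eqref{release} until a rigid set is reached. This takes at most $r$ steps, and each loses a factor of at most $2^{q+1}$. Since $\nu(T)\le\|F\|_1/\alpha_T$, we obtain
\begin{equation}\label{gain}
\int_{O_S}|g_0^S|=\alpha_S\,\nu(S)\le2^{(q+1)r}\,\|g_0^S\|_1\sum_{T\subseteq S,\ T\text{ rigid}}\alpha_{S\setminus T}.
\end{equation}
The resulting bound also holds when $\alpha_S=0$.

\medskip\noindent\emph{Step 3: counting rigid sets.}
Let $\mathcal N$ be the number of rigid sets of size at most $r$. We show that
\begin{equation}\label{rigid}
\ln\mathcal N\le Cr(q+\ln\lambda).
\end{equation}
We need two facts about a rigid set $T$.

\smallskip
(i) \emph{If $|T|\ge q$, then some $A\in\A_j$ with $j\in T$ has $|\thin(A)\cap T|\ge|T|/32$.}

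Suppose not, and let $W$ be a uniformly random $q$-subset of $T$. Fix $j\in T$ and $A\in\A_j$, and condition on $j\in W$. The set $\thin(A)$ has density at most $1/16$ in $T\setminus\{j\}$. For $|\thin(A)\cap W|>q/2$ to hold, at least $q/2$ of the other $q-1$ elements of $W$ must lie in $\thin(A)$. This has probability at most $2^q16^{-q/2}=2^{-q}$. The expected number of pairs $(j,A)$ that prevent $W$ from being good is therefore at most $kq2^{-q}<1$. Some $W$ is good, which is a contradiction.

\smallskip
(ii) \emph{Let $\Gamma(j)=\{j\}\cup\bigcup_{A\in\A_j}\thin(A)$, and extend $\Gamma$ to sets by taking unions. Then $T\subseteq\Gamma(\Gamma(Z))$ for some set $Z$ with $|Z|<q$.}

Form a directed graph on $T$ with an arc $j\to i$ whenever $i\in\Gamma(j)\setminus\{j\}$. Chv\'atal and Lov\'asz \cite{CL} proved that every finite directed graph has an independent set $Z$ from which every vertex can be reached by a directed path of length at most two. An independent set of size $q$ would be good, because each relevant $\thin(A)$ would meet it in at most one element. Hence $|Z|<q$.

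\smallskip
We now encode a rigid set $T$ with $|T|\le r$. First record the set $Z$ from (ii). Then, as long as at least $q$ elements remain, apply (i) to the remaining set and remove its intersection $T_i$ with $\thin(A^{(i)})$, where $A^{(i)}$ is the box supplied by (i). Record $A^{(i)}$ and $T_i$. Finally record the remainder, which has fewer than $q$ elements.

We have $|T_i|\le t_i$, where $t_i=r(31/32)^{i-1}$, and there are at most $1+32\ln r$ rounds. The choices are counted as follows.
\begin{itemize}
\item The set $Z$, the remainder and the number of rounds have at most $(d+1)^{2q}(r+1)\le e^{Crq}$ values in total.
\item Since $|\Gamma(\Gamma(Z))|\le q(ku+1)^2$, each $A^{(i)}$ has at most $kq(ku+1)^2$ values once $Z$ is known. Using $\ln k\le Cq$, the logarithm of the number of choices over all rounds is at most
\[
C(1+\ln r)(q+\ln r+\ln\lambda)\le Cr(q+\ln\lambda).
\]
\item Given $A^{(i)}$, the set $T_i$ is a subset of size at most $t_i$ of a set of size at most $u$. It has at most $(eu/t_i)^{t_i}$ values. Since the $t_i$ decrease geometrically,
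\[
\sum_it_i\ln(eu/t_i)\le Cr\ln(e\lambda q).
\]
\end{itemize}
Together these prove \eqref{rigid}.

\medskip\noindent\emph{Step 4: inclusion--exclusion.}
We have $\one_B(x)=\prod_j(1-\one_{O_j}(x_j))$. By the Bonferroni inequalities, truncating this product after order $r$ gives an $L^1$ error of at most
\[
\sum_{|S|=r+1}\alpha_S\le\frac{\Lambda^{r+1}}{(r+1)!}\le(e/10)^{r+1}\le e^{-r}\le\tau/2 .
\]
By \eqref{prune}, it follows that
\[
\Big|\int_Bg\Big|\le2^{-u}+\frac\tau2+\sum_{|S|\le r}\int_{O_S}|g_0^S| .
\]
For $|S|\le r$, \eqref{iterate} and \eqref{prune} give $\|g_0^S\|_1\le K^r\Delta_w(g)+2^{-u}$. For fixed $T$ we also have $\sum_{S\supseteq T}\alpha_{S\setminus T}\le e^\Lambda$. Summing \eqref{gain} therefore yields
\[
\Big|\int_Bg\Big|\le\frac\tau2+2\Theta\,2^{-u}+\Theta K^r\Delta_w(g),\qquad\Theta=2^{(q+1)r}\mathcal Ne^\Lambda\le e^{Cr(q+\ln\lambda)}.
\]
Since $u=\lambda rq$, a sufficiently large absolute $\lambda$ gives $2\Theta2^{-u}\le e^{-r}\le\tau/2$. With this $\lambda$, we have $\Theta K^r\le e^{Crw}\le(kd/\tau)^{Cw}$.
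\end{proof}

To finish part (b), let $g=\sum_Bc_B\one_B\in\F_k(M)$. Then
\[
\|g\|_2^2=\sum_Bc_B\int_Bg\le M\max_B\Big|\int_Bg\Big| .
\]
Apply Proposition~\ref{boxes} to $g/M$ with $\tau=(\varepsilon/M)^2$, and use $\sqrt{\varepsilon^2+t}\le\varepsilon+t/(2\varepsilon)$. This gives
\begin{equation}\label{stable}
\|g\|_2\le\varepsilon+(kdM/\varepsilon)^{Cw}\Delta_w(g).
\end{equation}
Part (b) now follows from \eqref{compare}. \qed

\subsection{Proof of Corollary~\ref{cert}}

The boxes in the definition of $\hat D_w$ pick out at most $(d(s+1))^w$ subsets of any $s$ points. By the Vapnik--Chervonenkis inequality \cite{VC}, with probability at least $1-\delta$, their empirical and true probabilities all differ by at most
\[
C\sqrt{\frac{w\log(2dN)+\log(1/\delta)}N}.
\]
On this event, $D^*_w(\hat p-p)\le\gamma$. Now apply Theorem~\ref{main} to $\hat p-p\in\F_{2k}$. In case (b), this function belongs to $\F_{2k}(2(kd+1)M)$. \qed

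\section{Proof of Theorem~\ref{learn} and Corollary~\ref{exempt}}\label{sec:learn}

\noindent\emph{The Haar tests control the marginals.}
The indicator of an interval has at most two nonzero Haar coefficients at level $i\ge1$, and their squares sum to at most $2^{-i}$. The same bound on the sum holds at level $0$. For a box in fewer than $w$ dimensions, the squared coefficients of total level greater than $J$ therefore sum to at most
\[
2^{-J/2}\Big(\sum_{i\ge0}2^{-i/2}\Big)^w\le4^w2^{-J/2}.
\]
Hence every $g\in\F_k(M)$ in the variables $x_{j+1},\dots,x_d$ satisfies
\begin{equation}\label{haar}
\Delta_w(g)\le\Big(\sum_{\psi\in\Psi_j}\langle g,\psi\rangle^2\Big)^{1/2}+M2^{w-J/4}.
\end{equation}

\medskip\noindent\emph{Parameters.}
Set
\[
m=\lceil(3dM/\varepsilon)^2\rceil,\qquad\varepsilon_1=\frac{\varepsilon}{6d\sqrt{Lm}},\qquad G=(kdM/\varepsilon_1)^{Cw},\qquad\eta=\frac{\varepsilon_1}{3G},
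\]
with $C$ as in \eqref{stable}. Let $J$ be the least integer with $M2^{w-J/4}\le\eta$, and let
\[
n=\lceil10dM^2Lm|\Psi_0|/\eta^2\rceil .
\]
By \eqref{count}, both $n$ and the dimensions of all the matrices are at most $(kdM/\varepsilon)^{O(w)}$. This proves the bounds on observations and operations.

\medskip\noindent\emph{Sampling error.}
Condition on the observations used before step $j$, and let $H_j(\psi,\phi)=\langle f_\phi,\psi\rangle$. By \eqref{model}, each entry of $\hat H_j$ is unbiased for the corresponding entry of $H_j$ and has variance at most $M^2/n$. Since $\dim\widetilde V_j\le Lm$, the expected squared Frobenius norm of $\hat H_j-H_j$ is at most $\eta^2/(10d)$. Markov's inequality and a union bound show that, with probability at least $0.9$,
\[
\|\hat H_j-H_j\|_{\rm op}\le\eta\qquad\text{for all }j .
\]
We work on this event.

\medskip\noindent\emph{Discarded directions.}
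Each box in the representation of $f$ contributes a matrix of rank at most one to $H_j$. So $H_j$ has rank at most $L$, and all singular values of $\hat H_j$ after the first $L$ are at most $\eta$.

Let $\phi\in\widetilde V_j$ be a unit vector orthogonal to $V_j$. Then $\|H_j\phi\|_2\le2\eta$. By \eqref{closure} we have $f_\phi\in\F_k(M)$, so \eqref{haar} gives $\Delta_w(f_\phi)\le3\eta$. Inequality \eqref{stable} now gives
\begin{equation}\label{discard}
\|f_\phi\|_2\le\varepsilon_1+3G\eta=2\varepsilon_1 .
\end{equation}
For $j=d$, the function $f_\phi$ is the scalar $H_d\phi$, and \eqref{discard} holds directly.

\medskip\noindent\emph{Summing the errors.}
Let $\Pi_j$ and $\widetilde\Pi_j$ be the orthogonal projections onto $V_j$ and $\widetilde V_j$, acting on the first $j$ variables of a function in $L^2(\Omega)$. Then $\Pi_0$ is the identity. Moreover $\widetilde\Pi_j=\Pi_{j-1}P_j$, where $P_j$ averages $x_j$ within the $m$ bins.

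Binning changes the indicator of an interval by at most $m^{-1/2}$ in $L^2$. Therefore
\[
\|\Pi_{j-1}f-\widetilde\Pi_jf\|_2\le\|f-P_jf\|_2\le M/\sqrt m .
\]
Next, let $\phi$ range over an orthonormal basis of the orthogonal complement of $V_j$ in $\widetilde V_j$. By \eqref{discard},
\[
\|\widetilde\Pi_jf-\Pi_jf\|_2^2=\sum_\phi\|f_\phi\|_2^2\le4Lm\,\varepsilon_1^2 .
\]
Finally, $\|\hat f-\Pi_df\|_2\le\|\hat H_d-H_d\|_{\rm op}\le\eta$. Adding these bounds gives
\[
\|\hat f-f\|_2\le\frac{dM}{\sqrt m}+2d\sqrt{Lm}\,\varepsilon_1+\eta\le\varepsilon .
\]
This proves Theorem~\ref{learn}. \qed

\begin{proof}[Proof of Corollary~\ref{exempt}]
Let $g$ have the form described in the corollary, and let $E$ be its set of at most $h$ exempt coordinates. For any box $B$, the function $\tilde g=\int_{B_E}g\,dx_E$ belongs to $\F_k(M)$. It satisfies
\[
\int_Bg=\int_{B_{E^c}}\tilde g,\qquad\|\tilde g^T\|_1\le\|g^{T\cup E}\|_1 .
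\]
Thus Proposition~\ref{boxes} applies to $g/M$ with $\Delta_{w+h}$ in place of $\Delta_w$, and the factor in front is unchanged. The same is then true of \eqref{stable}. Each function $f_\phi$ with $\|\phi\|_2\le1$ again has this form.

Run Algorithm~\ref{algo} with the given $L$, replacing $w$ by $w+h$ in the definition of $\Psi_j$ and in the choice of $J$. The proof of Theorem~\ref{learn} applies without further change. The replacement increases $J$ by $4h$, so it multiplies the bound \eqref{count} by $(2d)^{O(h)}$.
\end{proof}

\end{document}
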